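# Fully Quantum Distributed Source Simulation: The Cost of a Mixed State from a Non-Lattice Pure Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully quantum distributed source simulation, two parties who cannot communicate turn copies of an entangled seed into copies of a target state. We determine the optimal vanishing-error rate, with or without shared randomness, for every finite-dimensional mixed target and every pure seed with non-lattice entanglement spectrum. The rate is a regularized trade-off between entanglement entropy and a Fisher information of the modular flow of a purification. When EPR pairs are free, only the second quantity remains. For full-rank targets it is additive and has a single-letter formula, with ancillas of unbounded dimension.

The same quantity governs the communication needed to prepare $n$ copies of a state from EPR pairs at small constant error. For pure states this cost is known to be zero or $\Theta(\sqrt n)$. We prove that for full-rank states it is either $\Theta(\sqrt n)$ or $O(n^{1/4})$. We also exhibit a rank-two state of two qubits for which it lies between $\Omega(n^{1/6})$ and $O(n^{1/4})$.

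## I. Introduction

Wyner determined how much common randomness two non-communicating parties need to generate a joint distribution [1], and Hayashi extended the answer to separable quantum states [2]. George, Hsieh and Chitambar developed the one-shot theory and asked what should replace it when the target is entangled [3]. The direct analogue uses copies of a fixed entangled seed in place of shared bits. They set this problem aside on the ground that no seed would serve every target. They worked instead with embezzling states [4], for which their upper bound diverges as the error vanishes.

Here we solve the direct problem for non-lattice pure seeds. These include almost every pure state of Schmidt rank at least three, and each of them generates every target at a finite rate.

*a) Brief Summary of Results.* Theorem 1 gives the optimal rate for an arbitrary mixed target. The seed must supply entanglement entropy, and it must also supply varentropy. The varentropy required is a Fisher information, which measures how fast the target moves under the modular flow of its purification. Theorem 3 isolates this second cost and removes the regularization for full-rank targets. Theorems 4 and 5 apply it to the communication cost of entanglement dilution, where the square-root law for pure states turns out to fail for mixed states.

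*b) Contribution in Relation to Previous Work.* The closest work is [5], which characterizes conversion between two *pure* states without communication. When conversion is possible, the rate is set by the entropy ratio and the varentropy ratio. Earlier, Ito, Kumagai and Hayashi treated local unitary conversion of non-lattice pure states [6]. The pure-target case of Theorem 1 is therefore not new, and finiteness of the rate follows from it by purification.

For mixed targets, the known rates assume communication. They are the entanglement cost $E_C$ [7] and, for sublinear communication, the regularized entanglement of purification $E_P^\infty$ [8]. Dilution into a partially entangled pure state costs $\Theta(\sqrt n)$ communication [9–11], which Harrow interpreted as a cost in entanglement spread [12]. To our knowledge, the optimal zero-communication rate for mixed targets and the intermediate growth in Theorem 5 are new.

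Several ingredients have antecedents. Theorem 3 is analogous to Marvian's identification of coherence cost with Fisher information [13]. There the Hamiltonian is given, whereas here it depends nonlinearly on the purification being optimized. Lemma 7 localizes a bound on entangling rates (cf. [14]). Cutting an entanglement spectrum into windows, as in Lemma 13, appears in [15]. The threshold $c=q$ in Theorem 5 has a counterpart in coherence theory [16].

*c) Structure of Paper.* Section II fixes notation and Section III states the results. Section IV develops the Fisher information, Section V derives the rate, and Section VI treats communication. Section VII lists open problems. Two lemmas are proved in the appendix.

## II. Technical Background & Notation

*a) General Notation.* Spaces are finite-dimensional and logarithms are natural. The target $\rho$ is a state on $A\otimes B$ with support projector $\Pi$. For an operator $X$ on one copy of a system, $X^{(k)}=\sum_{i=1}^kX_i$. Constants $C$ may change from line to line.

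*b) Dilations and Levels.* A *dilation* of $\rho$ is a unit vector
$$\phi=\sum_u\sqrt{p_u}\,\phi_u\otimes|u\rangle\in AA'\otimes BB'\otimes U$$
whose marginal on $AB$ is $\rho$. Alice holds $AA'$, Bob holds $BB'$, and $U$ labels shared randomness. The *environment* is $E=A'B'U$. The dilation is *plain* if $\dim U=1$. We write $\langle Z\rangle=\langle\phi|Z|\phi\rangle$.

Schmidt-decomposing each $\phi_u$ gives $\phi=\sum_j\sqrt{\pi_j}\,e_j\otimes f_j\otimes|u_j\rangle$. Define
$$\ell_j=-\log(\pi_j/p_{u_j}),\qquad K=K_\phi=\sum_j\ell_j\,|e_j\rangle\langle e_j|\otimes|u_j\rangle\langle u_j| .$$
The *level* $\ell$ is the random variable equal to $\ell_j$ with probability $\pi_j$. Its mean and variance are $S(\phi)$ and $V(\phi)$. For a bipartite pure state these are the entanglement entropy and varentropy.

A pure state is *non-lattice* if its levels do not all lie in one arithmetic progression. An example has Schmidt probabilities $(1/2,1/3,1/6)$.

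A *flagged sum* of dilations is $\sum_v\sqrt{w_v}\,\phi^v\otimes|vv\rangle$, with one flag in $A'$ and one in $B'$. On the $v$th summand its level operator is
$$K_{\phi^v}-\log w(v|u),\tag{1}$$
where $w(v|u)$ is the conditional probability of $v$ given $u$. The second term acts only on the environment.

*c) Operational Quantities.* The rate $R_{\rm LO}(\psi\to\rho)$ is the infimum of the $r$ for which local channels map $\psi^{\otimes\lceil rn\rceil}$ to $\rho^{\otimes n}$ with trace distance tending to zero. The rates $R_{\rm SR}$ and $R_{\rm EPR}$ additionally allow unlimited shared randomness and unlimited EPR pairs, respectively. Thus $R_{\rm EPR}\le R_{\rm SR}\le R_{\rm LO}$.

Finally, $Q_\varepsilon(\rho^{\otimes n})$ is the least number of qubits that must be exchanged, in any number of rounds, to prepare $\rho^{\otimes n}$ from unlimited EPR pairs within trace distance $\varepsilon\in(0,1)$.

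## III. Main Results and Summary of Technical Barriers

Let $\phi$ dilate $\rho^{\otimes k}$, and let $\rho_t$ be the average single-pair marginal of $e^{-itK}\phi$. The *drift* of $\phi$ is $D(\phi)=\frac{d}{dt}\rho_t|_{t=0}$. In an eigenbasis of $\rho$, with eigenvalues $\lambda_a$, put
$$I_\rho(D)=\max_{X=X^*=\Pi X\Pi}\{\operatorname{Tr}XD-\operatorname{Tr}\rho X^2\}=\sum_{\lambda_a,\lambda_b>0}\frac{|D_{ab}|^2}{2(\lambda_a+\lambda_b)} .$$
For full-rank $\rho$ this is a quarter of the usual quantum Fisher information. The *modular Fisher information* of $\phi$ is
$$J(\phi)=I_\rho(D(\phi))+\tfrac1k\|(1-\Pi^{\otimes k})K\phi\|^2 .$$

**Theorem 1.** For every non-lattice pure state $\psi$ and every bipartite state $\rho$,
$$R_{\rm SR}(\psi\to\rho)=\inf_{k,\phi}\max\left\{\frac{S(\phi)}{kS(\psi)},\frac{J(\phi)}{V(\psi)}\right\}=\inf_{k,\phi}\frac1k\max\left\{\frac{S(\phi)}{S(\psi)},\frac{V(\phi)}{V(\psi)}\right\},$$
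where $\phi$ ranges over dilations of $\rho^{\otimes k}$. The same formulas, restricted to plain dilations, give $R_{\rm LO}(\psi\to\rho)$.

**Corollary 2.** If $E_C(\rho)>0$, then $R_{\rm SR}(\psi\to\rho)=E_C(\rho)/S(\psi)$ for every non-lattice $\psi$ whose ratio $V(\psi)/S(\psi)$ exceeds a threshold depending on $\rho$. The same holds for $R_{\rm LO}$ with $E_P^\infty$ in place of $E_C$.

Define the regularized varentropy of purification by $\mathcal V(\rho)=\inf_{k,\phi}V(\phi)/k$, over plain dilations of $\rho^{\otimes k}$.

**Theorem 3.** For every $\rho$, we have $\mathcal V(\rho)=\inf_{k,\phi}J(\phi)$ over the same dilations, and $R_{\rm EPR}(\psi\to\rho)=\mathcal V(\rho)/V(\psi)$ for every non-lattice $\psi$. If $\rho$ and $\rho'$ have full rank, then
$$\mathcal V(\rho)=\inf_{\phi\text{ plain dilation of }\rho}I_\rho(D(\phi)),\qquad \mathcal V(\rho\otimes\rho')=\mathcal V(\rho)+\mathcal V(\rho').$$

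**Theorem 4.** If $\mathcal V(\rho)>0$, then $Q_\varepsilon(\rho^{\otimes n})=\Theta(\sqrt n)$ for every sufficiently small fixed $\varepsilon$. If $\mathcal V(\rho)=0$, then for every fixed $\varepsilon$ the cost is $o(\sqrt n)$, and it is $O(n^{1/4})$ when $\rho$ has full rank.

For an explicit family, fix $p>q>0$ with $p+q=1$. For $0\le c<\sqrt{pq}$ let
$$\rho_c=p|00\rangle\langle00|+q|11\rangle\langle11|+c\,(|00\rangle\langle11|+|11\rangle\langle00|).$$
Let $x_0>0$ solve $x_0\tanh x_0=1$, put $\Lambda=1/\sinh x_0\approx0.6627$, and define
$$\mu(c)=\max_{s\in\mathbb R}\{sc-\Lambda(pe^{-s/2}+qe^{s/2})\}.$$

**Theorem 5.** The function $\mu$ has a unique zero $c_*$, which lies in $(q,\sqrt{pq})$. Moreover:

1. $\mathcal V(\rho_c)=\max\{\mu(c),0\}^2$. If $c>c_*$ and $\psi$ is non-lattice with $S(\psi)/V(\psi)\ge(\log4)/\mu(c)^2$, then all three rates equal $\mu(c)^2/V(\psi)$.
2. For every sufficiently small fixed $\varepsilon$,
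$$\Omega(n^{1/6})\le Q_\varepsilon(\rho_{c_*}^{\otimes n})\le O(n^{1/4}).$$
3. For every integer $b\ge1$ there is $c_b>q$ such that $Q_\varepsilon(\rho_c^{\otimes n})=O(n^{1/(2b)})$ for all $c\le c_b$ and every fixed $\varepsilon$. Arbitrarily small error is possible without communication exactly when $c\le q$.

For example, $p=0.9$ gives $c_*\approx0.139$.

*Technical Difficulties.* Varentropy is not asymptotically continuous: an error $\varepsilon$ can change it by order $\varepsilon n^2$. An approximate protocol therefore does not directly yield a purification of small varentropy. We show that $J$ is insensitive to such errors. We then convert small $J$ into small $V$ in two steps. Random permutations remove the many-pair part of the modular flow, and a filter on the environment removes the part that is invisible on $AB$.

## IV. Properties of the Modular Fisher Information

### A. Geometry

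Let $\phi$ dilate $\rho^{\otimes k}$, and use the real inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$. Consider the real subspaces
$$\{Y\phi:Y=Y^*\text{ on }E\},\qquad\{iX\phi:X=X^*\text{ on }\operatorname{supp}\rho^{\otimes k}\},\qquad\ker\Pi^{\otimes k}.$$
They are mutually orthogonal, because $X$ and $Y$ commute. They also span the space: if $d=\operatorname{rank}\rho^{\otimes k}$ and $e=\dim E$, the first two have dimensions $2de-d^2$ and $d^2$. Hence
$$K\phi=Y\phi+iL\phi+\eta .\tag{2}$$

We call $L$ the *score* and $\eta$ the *leak*. With $\langle X,X'\rangle_\rho=\operatorname{Re}\operatorname{Tr}\rho^{\otimes k}XX'$, the score is determined by $\langle L,X\rangle_\rho=\operatorname{Re}\langle K\phi|iX\phi\rangle$. In particular it has mean zero. Set
$$W(\phi)=\min_Y\|(K-Y)\phi\|^2=\|L\|_\rho^2+\|\eta\|^2 .$$

Let $P$ be the orthogonal projection onto $\{iX^{(k)}\phi:X=X^*=\Pi X\Pi\}\oplus\ker\Pi^{\otimes k}$. For a real function $g$, define $D_g$ by
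$$\operatorname{Tr}XD_g=\tfrac1k\langle i[g(K),X^{(k)}]\rangle=\tfrac2k\operatorname{Re}\langle g(K)\phi|iX^{(k)}\phi\rangle .$$
Since $\operatorname{Tr}\Pi D_g=0$, only mean-zero $X$ matter, and these satisfy $\|X^{(k)}\phi\|^2=k\operatorname{Tr}\rho X^2$. Therefore
$$\tfrac1k\|Pg(K)\phi\|^2=I_\rho(D_g)+\tfrac1k\|(1-\Pi^{\otimes k})g(K)\phi\|^2.\tag{3}$$
Taking $g$ to be the identity gives
$$kJ(\phi)=\|PK\phi\|^2\le W(\phi)\le V(\phi).\tag{4}$$

### B. Robustness

**Lemma 6.** Let $\phi,\phi'$ be dilations, possibly of different states, on the same spaces. If $|f|\le a$ and $f$ is $b$-Lipschitz, then
$$|\mathbb E_\phi f(\ell)-\mathbb E_{\phi'}f(\ell)|\le6(a+b)\|\phi-\phi'\|.$$

*Proof.* Let $\sigma_u,\sigma_u'$ be Alice's conditional states. The map $\lambda\mapsto\lambda f(-\log\lambda)$ is $(a+b)$-Lipschitz, and the $\ell_1$ distance between ordered spectra is at most the trace norm distance. So the conditional expectations given $u$ differ by at most $(a+b)\|\sigma_u-\sigma'_u\|_1$. Also
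$$\|p-p'\|_1\le\sum_u\|p_u\sigma_u-p'_u\sigma'_u\|_1\le2\|\phi-\phi'\|,$$
which implies $\sum_up_u\|\sigma_u-\sigma_u'\|_1\le4\|\phi-\phi'\|$. The claim follows. ∎

**Lemma 7.** Let $Z$ act on one pair $AB$ of a dilation. Let $g$ be 1-Lipschitz and constant on a possibly empty set $\mathcal I$, and put $\delta=\Pr(\ell\notin\mathcal I)$. Then
$$|\langle[g(K),Z]\rangle|+|\langle[g(K),[g(K),Z]]\rangle|\le C\|Z\|\,\delta^{1/4},$$
where $C$ depends only on $\dim AB$.

*Proof.* Expanding in matrix units, we may take $Z=a\otimes b$ with $a,b$ contractions. For $h=1,2$, the $h$-fold commutator has expectation
$$\sum_{j,j'}(g(\ell_j)-g(\ell_{j'}))^h\sqrt{\pi_j\pi_{j'}}\;z_{jj'},\qquad z_{jj'}=\mathbf 1[u_j=u_{j'}]\,\langle e_j|a|e_{j'}\rangle\langle f_j|b|f_{j'}\rangle .$$
By Cauchy–Schwarz, every row and column of $(|z_{jj'}|)$ sums to at most one. Since $|x|^h\le Ce^{|x|/4}$, whenever $u_j=u_{j'}$ we have
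$$|\ell_j-\ell_{j'}|^h\sqrt{\pi_j\pi_{j'}}\le C\big(\pi_j^{3/4}\pi_{j'}^{1/4}+\pi_j^{1/4}\pi_{j'}^{3/4}\big).$$
Only pairs with at least one level outside $\mathcal I$ contribute. Hölder's inequality bounds their sum by $C\delta^{1/4}$. ∎

The vector $e^{-itK}\phi$ has the same level operator as $\phi$. Applying Lemma 7 to it gives
$$\|\rho_t-\rho-tD(\phi)\|\le Ct^2,\tag{5}$$
uniformly over all dilations.

**Lemma 8.** If $\phi$ dilates $\rho^{\otimes n}$, then for all $a\in\mathbb R$ and $T\ge0$,
$$\sqrt{J(\phi)}\le\sqrt{\tfrac1n\mathbb E\min\{(\ell-a)^2,T^2\}}+C_\rho\Pr(|\ell-a|>T)^{1/8}.$$
In particular, $J(\phi)\le C_\rho^2$.

*Proof.* Write $\ell=f(\ell)+g(\ell)$, where $f$ clips $\ell-a$ to $[-T,T]$. Then $g$ is 1-Lipschitz and constant on $[a-T,a+T]$. By (4),
$$\sqrt{nJ(\phi)}\le\|f(K)\phi\|+\|Pg(K)\phi\|.$$

We bound the last term using (3). Lemma 7 gives $I_\rho(D_g)\le C\delta^{1/2}$. Next, $1-\Pi^{\otimes n}\le\sum_i(1-\Pi_i)$. Since $(1-\Pi_i)\phi=0$,
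$$\|(1-\Pi_i)g(K)\phi\|^2=-\tfrac12\langle[g(K),[g(K),1-\Pi_i]]\rangle\le C\delta^{1/4}.$$
This proves the inequality. The last claim is the case $T=0$. ∎

## V. Derivation of the Rate

### A. Achievability

The next two constructions take plain dilations to plain dilations.

**Lemma 9 (Symmetrization).** Let $\phi$ dilate $\rho^{\otimes k}$ and let $n=Mk$. There is a dilation $\phi'$ of $\rho^{\otimes n}$ with
$$S(\phi')\le MS(\phi)+\log M,\qquad W(\phi')\le nJ(\phi)+2W(\phi).$$

*Proof.* By (2), the score $L^{(M)}$ of $\phi^{\otimes M}$ is the sum of the block scores. Its squared norm is $M\|L\|_\rho^2$, and the leak has squared norm $M\|\eta\|^2$.

Choose $M$ independent uniform permutations of the $n$ pairs. Let $\phi'$ be the uniform flagged sum of the corresponding permuted copies of $\phi^{\otimes M}$. By (1), the entropy bound holds, the norm of the leak is unchanged, and the score $L'$ is the average of the permuted scores. If $\bar L$ is the average of $L^{(M)}$ over all permutations, independence gives
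$$\mathbb E\|L'\|_\rho^2\le\|\bar L\|_\rho^2+\|L\|_\rho^2 .$$

We use the Efron–Stein decomposition. Hermitian operators on $(\operatorname{supp}\rho)^{\otimes n}$ split orthogonally into subspaces indexed by sets $\Sigma$ of pairs. The subspace for $\Sigma$ is spanned by products of mean-zero operators on the pairs in $\Sigma$.

Let $L_h=\sum_{\Sigma\subseteq[k],|\Sigma|=h}G_\Sigma$ be the degree-$h$ part of $L$, symmetrized over its $k$ pairs. The degree-$h$ part of $\bar L$ is
$$M\binom kh\binom nh^{-1}\sum_{\Sigma\subseteq[n],\,|\Sigma|=h}G_\Sigma .$$
Its squared norm is $M^2\binom kh\binom nh^{-1}\|L_h\|_\rho^2\le M^{2-h}\|L_h\|_\rho^2$. Since $L_0=0$,
$$\|\bar L\|_\rho^2\le M\|L_1\|_\rho^2+\|L\|_\rho^2 .$$
Finally, $\|L_1\|_\rho^2+\|\eta\|^2=kJ(\phi)$ by (4). Some choice of permutations therefore satisfies the claim. ∎

**Lemma 10 (Squeezing).** Let $\phi$ dilate $\rho$ and let $\delta>0$. For all large $n$ there is a dilation $\chi$ of $\rho^{\otimes n}$ with
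$$S(\chi)\le n(S(\phi)+\delta),\qquad V(\chi)\le n(W(\phi)+\delta).$$

*Proof.* **Step 1: two reductions.** Let $\tau$ be the marginal of $\phi$ on $AA'U$, dephased in $U$. On its support, $K=\log\tau_U-\log\tau$.

First, we may assume that $\tau$ is invertible. Restrict $A$ to the support of $\rho_A$ and drop labels of probability zero. Let $\phi^1$ be a dilation with the same label distribution, in which Bob purifies $\rho$ and holds a maximally entangled partner of $A'$. Replace $\phi$ by $\sqrt{1-\gamma}\,\phi\oplus\sqrt\gamma\,\phi^1$, with the direct sum taken in $B'$. The vector $K\phi$ converges as $\gamma\to0$, because $\xi\mapsto\log(\xi\xi^*)\xi$ is continuous on matrices. So $S$ and $W$ increase arbitrarily little.

Second, let $Y$ attain $W(\phi)$, so that $\langle Y\rangle=\langle K\rangle$. We arrange that $\langle[K,Y]\rangle=0$. Put $\beta=\operatorname{Im}\langle K\phi|Y\phi\rangle$.

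Let $\zeta$ have one Schmidt probability $1-T^{-3/2}$ and $\lceil e^T\rceil$ further equal ones. As $T\to\infty$, we have $S(\zeta)\to0$ and $V(\zeta)\to\infty$. Set
$$\nu=(K_\zeta-S(\zeta))\zeta,\qquad Y_\zeta=K_\zeta-\frac{i\beta}{V(\zeta)}\big(|\nu\rangle\langle\zeta|-|\zeta\rangle\langle\nu|\big).$$
Append $\zeta$ to $A'B'$ and replace $Y$ by $Y+Y_\zeta$. This cancels $\beta$, keeps $\tau$ invertible, and adds only $\beta^2/V(\zeta)$ to $\|(K-Y)\phi\|^2$. It also keeps $\langle Y\rangle=\langle K\rangle=:S$.

**Step 2: the new dilation.** Put $y=(Y^{(n)}-nS)/\sqrt n$. Fix $\alpha>0$ and an odd $N$. For integers $|v|<N/2$, define
$$y_v=\frac{2\pi v}{N\alpha},\qquad M_v=\frac1N\sum_{j=0}^{N-1}e^{ij\alpha(y-y_v)},\qquad\chi_v=M_v\phi^{\otimes n}.$$
These operators act on the environment and satisfy $\sum_vM_v^*M_v=1$.

Consider $\sum_v(y-y_v)^2|M_v|^2$ as a function of $y$. For $|\alpha y|\le\pi/2$, the geometric sum bounds it by $C/(N\alpha^2)$. Elsewhere it is at most $9y^2\le4\alpha^2y^4$. The fourth moment of $y$ in $\phi^{\otimes n}$ is bounded in $n$. Given $\gamma>0$, we can therefore fix $\alpha$ and then $N$ so that, for all $n$,
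$$\sum_v\|(y-y_v)\chi_v\|^2\le\gamma^2.\tag{6}$$

Let $\Phi_v$ be maximally entangled of rank $\lceil e^{\sqrt n(\pi/\alpha-y_v)}\rceil$, on further local ancillas. Then
$$\chi=\sum_v\chi_v\otimes\Phi_v\otimes|vv\rangle$$
is a dilation of $\rho^{\otimes n}$. The parties never implement $M_v$, which serves only to define this vector. Below, $O(1)$ means bounded in $n$.

**Step 3: the filter barely changes the level operator.** Let $K_v$ be the level operator of the normalized $\chi_v$. We claim that
$$\|(K_v-K^{(n)})\chi_v\|=O(1).\tag{7}$$

Let $\tau_s$ and $\sigma$ be the dephased marginals of $e^{isY}\phi$ and $\chi_v$, respectively, and put $\Gamma=\tau^{\otimes n}$. By Cauchy–Schwarz, $\sigma\le\frac1N\sum_j\tau_{s_j}^{\otimes n}$ with $s_j=j\alpha/\sqrt n$. Since $\operatorname{Tr}(\tau_s-\tau)=0$,
$$\|\tau^{-1/4}\tau_s\tau^{-1/4}\|_2^2=1+O(s^2).$$
Taking tensor powers gives $\|\Gamma^{-1/4}\sigma\Gamma^{-1/4}\|_2=O(1)$.

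Now expand in the eigenbases of $\sigma$ and $\Gamma$, and use $\log^2x\le C(\sqrt x+1/x)$. This gives
$$\operatorname{Tr}\sigma(\log\sigma-\log\Gamma)^2\le C\big(\operatorname{Tr}\sigma^{3/2}\Gamma^{-1/2}+1\big)\le C\big(\|\Gamma^{-1/4}\sigma\Gamma^{-1/4}\|_2+1\big).$$
The last step is Cauchy–Schwarz with $\operatorname{Tr}\sigma\le1$. The same argument applies to the marginals on $U^n$. Together the two bounds prove (7).

**Step 4: the variance.** The operator $e^{-isY}Ke^{isY}-K$ has norm $O(s)$. By Step 1 its expectation is $O(s^2)$. Summing over copies, for $s=s_j$,
$$\|[K^{(n)},e^{isY^{(n)}}]\phi^{\otimes n}\|=O(ns^2+\sqrt n\,s)=O(1).$$
Consequently, up to vectors of norm $O(1)$,
$$(K^{(n)}-nS-\sqrt n\,y_v)\chi_v=M_v(K-Y)^{(n)}\phi^{\otimes n}+\sqrt n\,(y-y_v)\chi_v .$$

The flag term in (1) has second moment at most $N$. Combining this with (6), (7) and the ranks of the $\Phi_v$ gives
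$$\|(K_\chi-nS-\pi\sqrt n/\alpha)\chi\|\le\sqrt n\,\big(\|(K-Y)\phi\|+\gamma\big)+O(1).$$
This bounds $\sqrt{V(\chi)}$ as required and shows that $S(\chi)=nS+O(\sqrt n)$. ∎

The last ingredient is a form of the pure-state conversion theorem (cf. [5, 6]). The appendix gives a proof for completeness.

**Lemma 11.** Let $\psi$ be non-lattice. Let $\Xi_n$ be pure states for which $(\ell-ns)/\sqrt n$ converges in law to $\mathcal N(0,v)$, where $v\ge0$. If $rS(\psi)>s$ and $rV(\psi)>v$, then local channels convert $\psi^{\otimes\lceil rn\rceil}$ to $\Xi_n$ with vanishing error.

*Achievability in Theorem 1.* Let $r$ exceed the first infimum. Lemmas 9 and 10 give a dilation $\chi$ of some $\rho^{\otimes N}$ with
$$S(\chi)<NrS(\psi),\qquad V(\chi)<NrV(\psi).$$
Note that $\sum_up_uS(\chi_u)=S(\chi)$ and $\sum_up_uV(\chi_u)\le V(\chi)$.

Put $b=\lceil n/N\rceil$. For small $\gamma>0$, Lemma 11 lets the parties prepare $\bigotimes_u\chi_u^{\otimes\lceil(p_u+\gamma)b\rceil}$ from $\lceil rn\rceil$ seeds. They draw $b$ shared labels from $p$ and output the corresponding blocks. The supply runs out with vanishing probability. If $\chi$ is plain, no shared randomness is used. This construction and (4) also show that the two infima agree. ∎

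### B. Converse

Suppose that $r$ is achievable, and put $m=\lceil rn\rceil$. By Carathéodory's theorem the shared randomness may be taken finite. Stinespring isometries give a dilation $\theta_n$ of the output whose level has the same law as that of $\psi^{\otimes m}$. We may take $N:=\dim A^nA'=e^{O(n)}$.

After enlarging $B'$, Uhlmann's theorem gives an exact dilation $\phi_n$ of $\rho^{\otimes n}$ on the same spaces, with $\|\phi_n-\theta_n\|\to0$. Both are plain if the protocol has no shared randomness.

Every dilation on these spaces satisfies $\Pr(\ell>\log N+x)\le e^{-x}$. Lemma 6, applied to $\min\{\ell,\log N\}$, therefore gives
$$S(\phi_n)\le nrS(\psi)+o(n).$$

Now use Lemma 8 with $a=mS(\psi)$ and $T=t\sqrt n$. By Lemma 6, its first term is at most $\sqrt{rV(\psi)}+o(1)$. For the tail, apply Lemma 6 to a ramp between $T/2$ and $T$, and apply Chebyshev's inequality to $\theta_n$. This gives
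$$\Pr(|\ell-a|>T)\le4rV(\psi)/t^2+o(1).$$
Letting $n\to\infty$ and then $t\to\infty$ yields
$$\limsup_nJ(\phi_n)\le rV(\psi).\tag{8}$$
This completes the proof of Theorem 1. ∎

*Proof of Corollary 2.* The infimum of $S(\phi)$ over dilations is the entanglement of formation, by its convexity and its monotonicity under local partial traces. Its regularization is $E_C$ [7]. Over plain dilations the infimum is $E_P$ by definition [8]. Since $J\le C_\rho^2$, the entropy term in Theorem 1 dominates once $V(\psi)/S(\psi)$ is large. ∎

### C. Free EPR Pairs and Single-Letterization

*Proof of Theorem 3.* Lemmas 9 and 10, together with (4), give $\mathcal V=\inf J$. EPR pairs only shift the level, and the proof of (8) uses no dimension bound. Hence $R_{\rm EPR}\ge\mathcal V(\rho)/V(\psi)$. For the reverse inequality, apply Theorem 1 to $\psi$ tensored with arbitrarily many EPR pairs.

Let $\phi$ be a plain dilation of $\rho^{\otimes k}$. For each $i$, view it as a dilation of the $i$th pair by moving the other pairs into $A'$ and $B'$. The uniform flagged sum of these is a plain dilation of $\rho$ with drift $D(\phi)$. If $\rho$ has full rank, it has no leak, so its modular Fisher information is $I_\rho(D(\phi))\le J(\phi)$. This proves the single-letter formula.

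Subadditivity follows from product dilations. For superadditivity, restrict the maximum defining $I_{\rho\otimes\rho'}$ to operators $X\otimes1+1\otimes X'$ with $X,X'$ of mean zero. ∎

**Remark.** The quantity $\mathcal V$ is positive for all full-rank states sufficiently near a pure state $\chi$ with $V(\chi)>0$. On coefficient matrices, the flow applies the Lipschitz function $x|x|^{2it}$ to singular values. It is therefore Lipschitz in Hilbert–Schmidt norm, uniformly in the dimension and in $|t|\le1$. With (5), this gives $\|D(\phi)-D(\phi')\|\le C\|\phi-\phi'\|^{1/2}$. Every plain dilation of a state near $\chi$ is near some $\chi\otimes\zeta$, whose drift is $-i[K_\chi,|\chi\rangle\langle\chi|]\ne0$. Finally, $I_\rho(D)\ge\|D\|_2^2/4$.

## VI. On the Communication Cost of Mixed States

### A. General Bounds

**Lemma 12.**

(a) A pure state whose levels lie in an interval of length $\Delta$ can be prepared from EPR pairs within error $\varepsilon$ using $C_\varepsilon(\Delta+1)$ bits.

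(b) If $Q=Q_\varepsilon(\rho^{\otimes n})$, there are a plain dilation of $\rho^{\otimes n}$ and a number $a$ with
$$\Pr\big(|\ell-a|>Q+\log(1/\varepsilon)+1\big)\le18\sqrt\varepsilon .$$

*Proof.* (a) Alice can filter the state out of a block of EPR pairs with success probability at least $e^{-\Delta}/2$. She tries $\lceil2e^\Delta\log(1/\varepsilon)\rceil$ blocks and announces one that succeeded.

(b) Purify the protocol, and let $e^a$ be the initial Schmidt rank. Each transmitted qubit at most doubles the Schmidt rank and at most doubles the largest Schmidt probability [10]. Thus $\ell\ge a-Q$ and $\Pr(\ell>a+Q+x)\le e^{-x}$. By Uhlmann's theorem an exact dilation lies within distance $\sqrt{2\varepsilon}$. Apply Lemma 6 to a ramp of width one. ∎

**Lemma 13.** Suppose that for each $n$ there is a plain dilation of $\rho$ whose flow $\rho_t$ stays supported on $\Pi$ and satisfies
$$\|\rho_t-\rho\|\le C(|t|^b+|t|/n),$$
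with $C$ independent of $n$. Then $Q_\varepsilon(\rho^{\otimes n})=O(n^{1/(2b)})$ for every fixed $\varepsilon$.

*Proof.* Partition the real line into intervals of length $\Delta$ with a uniformly random offset. Project $\phi^{\otimes n}$ onto the resulting level intervals. This gives a finite ensemble, which the parties prepare using shared randomness and Lemma 12(a).

Two levels at distance $x$ share an interval with probability $(1-|x|/\Delta)_+$. Taking Fourier transforms, the average output is
$$\int\rho_t^{\otimes n}\,\frac{1-\cos\Delta t}{\pi\Delta t^2}\,dt .$$
The weight of $|t|>t_0$ is at most $4/(\pi\Delta t_0)$.

The relative entropy of $\rho_t$ with respect to $\rho$ is at most $\operatorname{Tr}\rho^{-1}(\rho_t-\rho)^2$. Pinsker's inequality therefore gives
$$\|\rho_t^{\otimes n}-\rho^{\otimes n}\|_1\le C\sqrt n\,\|\rho_t-\rho\|.$$
Choose $t_0$ to be a small multiple of $n^{-1/(2b)}$, and $\Delta$ a large multiple of $1/t_0$. ∎

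*Proof of Theorem 4.* Lemmas 12(b) and 8 give
$$\sqrt{\mathcal V(\rho)}\le\frac{Q+\log(1/\varepsilon)+1}{\sqrt n}+C\varepsilon^{1/16},$$
which is the lower bound. For the upper bound, truncate tensor powers of a plain dilation using Chebyshev's inequality and apply Lemma 12(a). This gives $\limsup Q/\sqrt n\le C_\varepsilon\sqrt{\mathcal V(\rho)}$.

If $\rho$ has full rank and $\mathcal V(\rho)=0$, Theorem 3 supplies plain dilations of $\rho$ with $\|D\|\le1/n$. By (5), Lemma 13 applies with $b=2$. ∎

### B. The Two-Qubit Family

We now prove Theorem 5. We use the inequality $|x|\le\Lambda\cosh x$, which is an equality exactly at $x=\pm x_0$.

**Description of the flows.** A plain dilation of $\rho_c$ has the form $|00\rangle\xi_0+|11\rangle\xi_1$. The flow preserves this form, so there is no leak, and the single-letter argument of Theorem 3 applies.

Index the Schmidt terms of $\xi_0$ by $j$ and those of $\xi_1$ by $k$. Put
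$$m_{jk}=\sqrt{\pi_j\pi_k}\,\langle e_j|e_k\rangle\langle f_j|f_k\rangle,\qquad\omega_{jk}=\ell_k-\ell_j.$$
By Cauchy–Schwarz,
$$\sum_k|m_{jk}|e^{\omega_{jk}/2}\le\pi_j,\qquad\sum_j|m_{jk}|e^{-\omega_{jk}/2}\le\pi_k.\tag{9}$$
The measure $m=\sum m_{jk}\delta_{\omega_{jk}}$ thus satisfies
$$\int dm=c,\qquad\int e^{\omega/2}|dm|\le p,\qquad\int e^{-\omega/2}|dm|\le q.\tag{10}$$
The flow changes only the coherence, which becomes $\int e^{-it\omega}dm$.

Conversely, every finitely supported real $m$ satisfying (10) occurs. Take a flagged sum of multiples of $|00\rangle$ and $|11\rangle$ together with the vectors
$$\sqrt{|m_\omega|}\,\big(e^{\omega/4}|00\rangle+\operatorname{sgn}(m_\omega)e^{-\omega/4}|11\rangle\big).$$

Testing with multiples of the Pauli operator $\sigma_y$ on the support gives $I_{\rho_c}(D)\ge(\operatorname{Re}\int\omega\,dm)^2$. Equality holds for real $m$, because $\rho_c\sigma_y+\sigma_y\rho_c=\sigma_y$.

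**Item 1.** For every $s$,
$$\operatorname{Re}\int\omega\,dm\ge sc-\int|\omega-s|\,|dm|\ge sc-\Lambda(pe^{-s/2}+qe^{s/2}).\tag{11}$$

To attain equality, choose $w_1,w_2>0$ with $w_1-w_2=c$ and $4w_1w_2\cosh^2x_0=pq-c^2$. Take
$$m=w_1\delta_{s-2x_0}-w_2\delta_{s+2x_0}.$$
The last two integrals in (10) have product $pq$, so one choice of $s$ makes both constraints tight. For this $s$, (11) is an equality. Hence $s$ is the maximizer defining $\mu$, and
$$\mu(c)=\int\omega\,dm=sc-2x_0(w_1+w_2).\tag{12}$$

If $\mu(c)\le0$, mixing $m$ with $c\,\delta_{\log(p/q)}$ produces zero drift. This proves the formula for $\mathcal V$. The two-atom dilation has Schmidt rank four, so Theorems 1 and 3 give the stated rates.

For $c\le q$, the measure $c\,\delta_0$ is feasible and makes (11) strict, so $\mu(c)<0$. Also $\mu$ is convex and continuous, with limit $\sqrt{pq}\log(p/q)>0$ at $\sqrt{pq}$. This proves the claim about $c_*$.

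**Item 3.** The measure $m_1=\sum_{j=1}^b(-1)^{j-1}\binom bj\delta_{jN}$ has Fourier transform
$$1-(1-e^{-itN})^b=1+O(|t|^b).$$
Choose $N$ so large that $\int e^{-\omega/2}|dm_1|\le1/2$. For small $\gamma>0$, the measure $q(1-\gamma)\delta_0+2q\gamma m_1$ satisfies (10) with $c=c_b:=q(1+\gamma)$. Scale it down for smaller $c$ and apply Lemma 13.

If $c\le q$, then $\rho_c$ is a mixture of an EPR pair and product states, so it needs no communication. Conversely, a protocol without communication has a dilation with equal Schmidt probabilities. For such a dilation, Cauchy–Schwarz gives $|\langle a\otimes b\rangle|^2\le\langle a^*a\rangle\langle b^*b\rangle$. Taking $a=b=|0\rangle\langle1|$ and letting the error vanish forces $c\le q$.

**Item 2.** At $c=c_*$ the two-atom measure has zero drift, so Lemma 13 gives the upper bound.

For the lower bound, let $s$ be the maximizer, and put $\alpha=\Lambda pe^{-s/2}$ and $\beta=\Lambda qe^{s/2}$. The equation $\mu(c)=0$, stationarity in $s$, and (12) give, respectively,
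$$\alpha+\beta=sc,\qquad\beta-\alpha=2c,\qquad s>2x_0.\tag{13}$$

We localize (11) to a window of levels. Let $w(y)=(1+y^2/T^2)^{-1}$ and $F(y)=T\arctan(y/T)$, so that $F'=w$. The following inequality is proved in the appendix.

**Lemma 14.** There are absolute constants $C_1,C_2,T_0$ such that, for $T\ge T_0$, the function
$$\tilde w=w+w'+(1-x_0^2/3)\,w''+C_1(w')^2/w+C_2w/T^3$$
is positive and satisfies, for all real $x,z$,
$$|F(z+x)-F(z-x)|\le\Lambda\big(\tilde w(z-x)e^x+\tilde w(z+x)e^{-x}\big).$$

Take the dilation $\phi$ from Lemma 12(b), and measure levels from its centre $a$. For each pair $i$, form $m_{jk}$ as above. Apply Lemma 14 with $z-x=\ell_j+s/2$ and $z+x=\ell_k-s/2$, so that $x=(\omega_{jk}-s)/2$.

Multiply by $|m_{jk}|$, sum, and use (9). Writing $Z^{ab}=|aa\rangle\langle bb|$, we obtain
$$\begin{aligned}&\big|\langle F(K+\tfrac s2)Z_i^{01}-Z_i^{01}F(K-\tfrac s2)\rangle\big|\\&\qquad\le\Lambda e^{-s/2}\langle\tilde w(K+\tfrac s2)Z^{00}_i\rangle+\Lambda e^{s/2}\langle\tilde w(K-\tfrac s2)Z_i^{11}\rangle .\end{aligned}$$

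Now average over $i$. Because the marginal is exactly $\rho_c^{\otimes n}$, every single-pair operator $Z$ satisfies
$$\|(Z^{(n)}/n-\operatorname{Tr}\rho_cZ)\phi\|\le\|Z\|/\sqrt n.$$
Since $|F|\le\pi T/2$ and $\tilde w$ is bounded,
$$\mathbb E\Big[c\big(F(\ell+\tfrac s2)-F(\ell-\tfrac s2)\big)-\alpha\tilde w(\ell+\tfrac s2)-\beta\tilde w(\ell-\tfrac s2)\Big]\le\frac{CT}{\sqrt n}.\tag{14}$$

Expand the integrand about $\ell$. By (13), the terms in $w$ and $w'$ cancel. What remains is
$$-\kappa w''(\ell)-scC_1\frac{w'(\ell)^2}{w(\ell)}+O(T^{-3}),\qquad\kappa=\frac{sc\,(s^2-4x_0^2)}{12}>0 .$$
The main part equals $T^{-2}G(\ell/T)$ for a fixed bounded continuous function $G$ with $G(0)=2\kappa$. So there is $\gamma>0$ such that $\Pr(|\ell|>\gamma T)\le\gamma$ implies $\mathbb EG(\ell/T)\ge\kappa$.

Suppose $18\sqrt\varepsilon\le\gamma$. Let $T$ be the larger of a sufficiently large constant and $(Q+\log(1/\varepsilon)+1)/\gamma$. Then (14) gives $\kappa/(2T^2)\le CT/\sqrt n$. Hence $Q=\Omega(n^{1/6})$. ∎

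## VII. Conclusion and Open Problems

For non-lattice pure seeds, we have determined the zero-communication cost of every finite-dimensional bipartite state. Besides entanglement entropy, the cost involves the Fisher information of a modular flow. That quantity also decides whether dilution from EPR pairs needs order $\sqrt n$ communication at small error.

Three questions remain open.

1. The exponents $1/6$ and $1/4$ in Theorem 5 do not match. More generally, is the best exponent supplied by Lemma 13 always optimal?
2. We have no bound on the ancilla dimension in Theorem 3, so the single-letter formula is not yet an algorithm.
3. Theorem 1 does not cover mixed seeds or lattice seeds. The latter include all pure states of two qubits.

## Appendix

### Proof of Lemma 11

Put $m=\lceil rn\rceil$. Let $G_n$ be Gaussian with mean $mS(\psi)-ns$ and variance $mV(\psi)-nv$. Both are positive and of order $n$.

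Condition $G_n$ to lie within $n^{2/3}$ of its mean and round it to $\frac1n\mathbb Z$, obtaining probabilities $w_x$. Let the pure state $\zeta_n$ have, for each $x$, exactly $\lceil w_xe^x\rceil$ equal Schmidt probabilities of total weight $w_x$. Points with $w_x<e^{-\sqrt n}$ carry total weight $o(1)$, and the others have level $x+o(1)$. So the level of $\zeta_n$ can be coupled to $G_n$ within $o(1)$ in probability.

Fix $h>0$ and sort levels into bins of width $h$. Stone's theorem [17] concerns sums of $m$ i.i.d. non-lattice variables of finite variance. It states that the probability of an interval of length $h$ differs from its Gaussian approximation by $o(m^{-1/2})$, uniformly in the interval. Together with Chebyshev's inequality, it shows that the binned level of $\psi^{\otimes m}$ is $o(1)$-close in total variation to the binned $\mathcal N(mS(\psi),mV(\psi))$.

The same is true of $\Xi_n\otimes\zeta_n$. After centring and rescaling, the density of $\ell(\Xi_n)+G_n$ converges pointwise to the Gaussian density, and hence in $L^1$. An $o(1)$ perturbation then changes the bin with probability $o(1)$.

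Suppose a bin $[x,x+h)$ has weights $P$ and $P'$ in the two states. It then contains at least $e^x\min\{P,P'\}$ Schmidt terms of each, all of weight greater than $e^{-x-h}$. Matching these terms by local isometries gives overlap at least $e^{-h}(1-o(1))$. Let $h\to0$ slowly and discard $\zeta_n$. ∎

### Proof of Lemma 14

We have $|w^{(j)}|\le Cw/T^j$ for $j\le4$, and $|(\log w)'|\le1/T$. For any fixed $C_1,C_2$ and large $T$, it follows that $\tilde w\ge w/2$.

For $|x|>5$, the left side is at most $2|x|e^{|x|/T}w(z)$. The right side is at least $\Lambda e^{-|x|/T}w(z)\cosh x$, which is larger when $T\ge10$.

For $|x|\le5$, put $\eta_1=w'(z)/w(z)$ and $\eta_2=w''(z)/w(z)$. By Taylor's theorem, the right side minus the left side, divided by $2w(z)$, equals
$$h_0+\eta_1h_1+\eta_2h_2+\Lambda(C_1\eta_1^2+C_2T^{-3})\cosh x+O\big((1+C_1)T^{-3}+C_2T^{-4}\big),$$
where
$$\begin{aligned}h_0&=\Lambda\cosh x-|x|,\\ h_1&=\Lambda(\cosh x-x\sinh x),\\ h_2&=\Lambda\big((1-x_0^2/3+x^2/2)\cosh x-x\sinh x\big)-|x|^3/6 .\end{aligned}$$

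All three functions vanish at $\pm x_0$, because $\Lambda\cosh x_0=x_0$ and $\Lambda\sinh x_0=1$. With $d=\big||x|-x_0\big|$, on this range we have $h_0\ge d^2/C$ and $|h_1|,|h_2|\le Cd$. Completing the square gives
$$h_0+\eta_1h_1+\eta_2h_2\ge-C(\eta_1^2+\eta_2^2).$$
Since $\eta_2^2=O(T^{-4})$, it suffices to choose $C_1$, then $C_2$, and then $T_0$ sufficiently large. ∎
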